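# Random Lindblad operators under superdecoherence: The crossover spectrum and two sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superdecoherence damps the off-diagonal elements of a Choi matrix by a factor $p$ and so turns a quantum Markov generator into a classical one. We describe its effect on the spectrum, rigorously and in the limit $N\to\infty$, for $N$-level generators built from a square complex Wishart Choi matrix with no added Hamiltonian. When $p\sqrt N\to\tau<\infty$, almost all of the $N^2$ eigenvalues follow an explicit crossover law. Outside its support the eigenvalue count divided by $N$ has a second explicit limit, which we call the halo. For $\tau=0$ the halo is the spindle law of random Kolmogorov operators. It is unbounded for $\tau<1$, bounded for $\tau>1$, and empty for large $\tau$. For arbitrary $p=p_N$ we also find the outline of the whole spectrum and the leading correction to the spectral gap. These change at a different threshold, $p=\sqrt{2\log N/N}$.

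## I. Introduction

The eigenvalues of a Markov generator give the decay rates and frequencies of the evolution it governs. For random generators they form characteristic shapes. Dissipative Lindblad operators produce a lemon [1,3]. Their classical counterparts, Kolmogorov operators, produce a spindle [4], for which Bordenave, Caputo and Chafaï proved a limit theorem [5].

Tarnowski, Yusipov, Laptyeva, Denisov, Chruściński and Życzkowski [2] linked the two shapes by superdecoherence. They computed the densities at the endpoints $p=1$ and $p=0$ from approximating random matrix models. From sampled contours and a matching of scales, they placed a transition near $p=N^{-1/2}$. The same scale occurs for channels [6]. Recent extensions treat a Hamiltonian component [7], and the roles of rank and detailed balance under superdecoherence [8]. To our knowledge, the limiting spectrum inside the transition has not been determined, even heuristically. General convergence theorems for a fixed polynomial in Gaussian matrices [9] do not apply, since here the number of matrices grows and the damping depends on a basis.

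This work has two goals. The first is to find the spectrum in the transition window, both at order $N^2$ and, outside the bulk, at order $N$. The finer order is needed because only $N$ eigenvalues belong to the classical generator. The lemon and spindle densities of Ref. [2] follow as limiting cases, for the generator itself. The second goal is to locate the transition with exact constants. We find two thresholds, one for the tails of the limiting spectrum and one for the spectral gap.

Section II defines the ensemble. Sections III and IV describe the bulk and the halo, and Section V gives the thresholds. Section VI lists what remains open. The proofs are in the Appendixes.

## II. The ensemble

Let $Y_1,\dots,Y_{N^2}$ be independent $N\times N$ matrices with i.i.d. centered complex Gaussian entries of variance $N^{-3}$. They define a completely positive map and its Choi matrix,
$$\Phi(\rho)=\sum_\alpha Y_\alpha\rho Y_\alpha^\dagger=\sum_{i,j,k,l}\mathbf C_{ij,kl}\,|i\rangle\langle j|\rho|l\rangle\langle k| .$$
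We give the space of matrices the Hilbert–Schmidt inner product and write $P$ for the projection onto diagonal matrices. Multiplying the off-diagonal entries of $\mathbf C$ by $p=p_N\in[0,1]$ yields $\Phi^{(p)}=p\Phi+(1-p)P\Phi P$. The associated generator is
$$\mathcal L^{(p)}(\rho)=\Phi^{(p)}(\rho)-\tfrac12\{pS+(1-p)P(S),\rho\},\qquad S=\sum_\alpha Y_\alpha^\dagger Y_\alpha .$$

Its range lies in the space $\mathcal V$ of traceless matrices, of dimension $n=N^2-1$. Its spectrum therefore consists of $0$ and the spectrum of its restriction to $\mathcal V$. We put
$$L=N^{3/2}(\mathcal L^{(p)}+1)\big|_{\mathcal V},\qquad t=p\sqrt N,$$
and denote the eigenvalues of $L$ by $\lambda_1,\dots,\lambda_n$.

Reference [2] also normalizes $\operatorname{Tr}\mathbf C$ to $N$. This replaces $L$ by $sL+N^{3/2}(1-s)$, where $s=N/\operatorname{Tr}\mathbf C=1+O(N^{-2})$ in probability. All our theorems therefore hold for that convention too.

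Random limits are in probability, and "w.h.p." means with probability tending to one. We write $\operatorname{tr}$ for the normalized trace, $\|X\|_q=(\operatorname{tr}|X|^q)^{1/q}$, $\|X\|$ for the operator norm, and $\|X\|_{\rm HS}$ for the unnormalized Hilbert–Schmidt norm. Throughout, $z=x+iy$.

## III. Spectra of partially decohered Lindblad operators

Let $\xi$ be a standard real Gaussian variable, with density $\gamma$ and Green's function $g(z)=\mathbb E(z-\xi)^{-1}$. Let $\mu_\tau$ be the free convolution of its law with the semicircle law of variance $\tau^2$. By Ref. [10], the Green's function of $\mu_\tau$ is $g(\omega(z))$. Here $\omega$ is a holomorphic self-map of the upper half-plane, continuous up to the real axis, and
$$z=\omega(z)+\tau^2g(\omega(z)).\tag{1}$$
For $\tau>0$ the density of $\mu_\tau$ is $\varrho_\tau(x)=\operatorname{Im}\omega(x)/(\pi\tau^2)$, which is continuous and strictly positive.

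Let $\nu_\tau$ be the law of the average of two independent samples from $\mu_\tau$. Define $\nu_\infty$ in the same way from the semicircle law on $[-2,2]$.

For any of these measures $\nu$, and $s>0$, set
$$b(x)=\inf\Big\{y>0:\ s^2\!\int\frac{\nu(du)}{(x-u)^2+y^2}\le1\Big\},\qquad \Omega=\{z:|y|\le b(x)\},$$
$$V(z)=\frac12\sup_{w>0}\Big[\int\log(|z-u|^2+w)\,\nu(du)-\frac w{s^2}\Big],\qquad \beta=\frac{\Delta V}{2\pi}.\tag{2}$$
The function $b$ is continuous [10]. The measure $\beta$ is the Brown measure of the free sum of a Hermitian element with law $\nu$ and a circular element of radius $s$ [5,11].

Outside $\Omega$ the function $V$ is harmonic. At an interior point the maximizer is $w=b(x)^2-y^2>0$. Freezing this $w$ gives a smooth function with positive Laplacian that touches $V$ from below. Hence the support of $\beta$ is $\Omega$. Differentiating (2) gives the interior density
$$\frac1\pi\Big[\frac1{s^2}-\frac12\frac d{dx}\int\frac{u\,\nu(du)}{(x-u)^2+b(x)^2}\Big].$$

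For $(\nu,s)=(\nu_\tau,\tau)$ we write $b_\tau,\Omega_\tau,\beta_\tau$, and we set $\Omega_0=\mathbb R$. The pair $(\nu_\infty,1)$ gives the lemon $\Lambda$ and the lemon law $\beta_\infty$ of Refs. [1,2].

**Theorem 1.** *The following weak limits hold.*

1. *If $t\to\tau\in(0,\infty)$, then $n^{-1}\sum_j\delta_{\lambda_j}\to\beta_\tau$.*
2. *If $t\to\infty$, then $n^{-1}\sum_j\delta_{\lambda_j/t}\to\beta_\infty$.*
3. *If $t\to0$, then $n^{-1}\sum_j\delta_{\lambda_j}\to\nu_0$, the real Gaussian law of variance $1/2$.*

At leading order the lemon thus collapses onto the real axis. The spindle appears only at the next order.

## IV. Classical eigenvalues: from the halo to the spindle

For real $\xi$, the function $1/(\omega(z)-\xi)$ is the Green's function of a probability measure $k_\xi$. For nonreal $z$ define
$$f(z,\xi)=\iint\frac{k_\xi(du)\,k_\xi(du')}{z-(u+u')/2},\qquad U_\tau(z)=\frac12\max_{w\ge0}\big[\mathbb E\log(1+w|f(z,\xi)|^2)-w\big].$$
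The maximizer lies in $[0,1]$, so $U_\tau$ is continuous and subharmonic. The *halo* and its measure are
$$\mathcal H_\tau=\{z\notin\Omega_\tau:\ \mathbb E|f(z,\xi)|^2\ge1\},\qquad \chi_\tau=\frac{\Delta U_\tau}{2\pi}\quad\text{on }\mathbb C\setminus\Omega_\tau .$$

**Theorem 2.** *Let $t\to\tau\in[0,\infty)$.*

1. *For every continuous $\varphi$ with compact support in $\mathbb C\setminus\Omega_\tau$,*
$$\frac1N\sum_j\varphi(\lambda_j)\to\int\varphi\,d\chi_\tau .$$
*The support of $\chi_\tau$ in $\mathbb C\setminus\Omega_\tau$ is $\mathcal H_\tau$.*
2. *A fixed compact set disjoint from $\Omega_\tau\cup\mathcal H_\tau$ contains no eigenvalue of $L$, w.h.p.*

Where $\mathbb E|f|^2>1$, let $w>0$ solve $\mathbb E[|f|^2/q]=1$, with $q=1+w|f|^2$. Differentiation gives the density of $\chi_\tau$ there:
$$\frac1\pi\left(\mathbb E\frac{w|\partial_zf|^2}{q^2}+\frac{\big|\mathbb E[\bar f\,\partial_zf/q^2]\big|^2}{\mathbb E[|f|^4/q^2]}\right).\tag{3}$$

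For $\tau=0$ we have $f=1/(z-\xi)$. Off the real axis, $U_0$ then differs by a harmonic function from the potential (2) with standard Gaussian $\nu$ and $s=1$. So $\chi_0$ is the spindle law, and it describes the eigenvalues away from the real axis whenever $p\ll N^{-1/2}$.

## V. Superdecoherence: two thresholds

The first threshold concerns the half-width of the limiting spectrum,
$$h_\tau(x)=\max\{y:\ x+iy\in\Omega_\tau\cup\mathcal H_\tau\}.$$

**Theorem 3.**

1. *For $0\le\tau<1$ the halo is unbounded, and as $|x|\to\infty$,*
$$h_\tau(x)\sim\sqrt{\pi/2}\,(1-\tau^2)\,e^{\tau^2}e^{-x^2/2}.$$
2. *For $\tau>1$ the halo is bounded, and $h_\tau(x)=e^{-x^2+O(|x|)}$ as $|x|\to\infty$.*
3. *There is an absolute constant $\tau_0$ such that the halo is empty for $\tau\ge\tau_0$.*

The tails of the classical spindle thus persist up to $p=N^{-1/2}$, with constant exactly one.

The second threshold concerns the extreme eigenvalues, which leave every compact set. Put
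$$e_N=\vartheta+t^2/\vartheta,\qquad \vartheta=\max\big(t,\sqrt{2\log N}\big).$$
The spectral gap is the smallest value of $-\operatorname{Re}\ell$ over the eigenvalues $\ell$ of $\mathcal L^{(p)}|_{\mathcal V}$.

**Theorem 4.** *For every sequence $p_N\in[0,1]$, the Hausdorff distance between $\{\lambda_j\}$ and $t\Lambda\cup[-e_N,e_N]$ is $o(e_N)$ in probability. In particular, with $p_*=\sqrt{2\log N/N}$,*
$$\mathrm{gap}=1-\frac{1+o(1)}N\times\begin{cases}2p,&p\ge p_*,\\ p_*+p^2/p_*,&p\le p_*.\end{cases}$$

For $N^{-1/2}\ll p\le(1-\varepsilon)p_*$ the density is still that of the lemon. However, two needles of eigenvalues extend from its tips, and the right one sets the gap.

## VI. Conclusions

As $p$ decreases, the spectral gap first departs from its quantum form at $p=\sqrt{2\log N/N}$. The bulk density changes on the scale $N^{-1/2}$, and the halo acquires the tails of the spindle at $p=N^{-1/2}$.

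We have not decided whether the halo is empty for every $\tau>1$, nor whether it is bounded at $\tau=1$. The proofs use the Gaussian distribution of the jump operators, and we make no claim of universality.

## Appendix A: Reduction to a random matrix model

Let $Q$ be the projection onto $\mathcal V$, and let $P_0=PQ$, which has rank $N-1$. Put
$$H=N^{3/2}\big(1-pS-(1-p)P(S)\big),\qquad B\rho=\tfrac12\{H,\rho\},\qquad B_0=QBQ|_{\mathcal V}.$$
Then $B_0$ is Hermitian and $L=B_0+N^{3/2}Q\Phi^{(p)}Q$.

We separate these two terms using the independence of polar factors, familiar from work on random channels [6,14]. Stack the $Y_\alpha$ into an $N^3\times N$ matrix. It equals $\mathsf U S^{1/2}$, where $\mathsf U$ is a Haar isometry independent of $S$. Take an independent copy $S'$ of $S$, and let $Y'_\alpha$ be the blocks of $\mathsf US'^{1/2}$. They have the law of the $Y_\alpha$ and are independent of $H$. Let $\Phi'$ be the map they define, and set
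$$\Gamma=NQ\Phi'Q,\qquad K=\sqrt N\,P_0\Gamma P_0 .$$

Choose an orthonormal basis $(\phi_i)$ of $\mathcal V$ consisting of Hermitian matrices, the first $N-1$ of them diagonal. Put $G_\alpha=NY'_\alpha$. By Wick's formula, the real variables $\operatorname{Tr}(\phi_iG_\alpha\phi_jG_\alpha^\dagger)$ are centered and uncorrelated, with variance $N^{-2}$.

For bounded $a,b\ge0$, the matrix $Z=a\Gamma+bK$ is therefore a sum of $N^2$ i.i.d. centered real matrices, with norms $O(N^{-1/2}\|G_\alpha\|^2)$. Its entries are uncorrelated, with standard deviations
$$\sigma_{ij}=a/N+bN^{-1/2}\,\mathbf 1_{i,j\le N-1}.$$
Its free model is $Z_{\rm free}=\sum\sigma_{ij}E_{ij}\otimes s_{ij}$, with matrix units $E_{ij}$ and free standard semicircular elements $s_{ij}$.

We use the following combination of the Gaussian spectrum inclusion theorem of Ref. [12] and the theorem "Spectrum universality: unbounded case" of Ref. [13].

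> Let $X=X_0+\sum X_\alpha$ be a sum of $d\times d$ Hermitian matrices, with $X_0$ deterministic and the $X_\alpha$ independent and centered. Put $\sigma^2=\|\mathbb E(X-X_0)^2\|$ and $\bar R^2=\mathbb E\max\|X_\alpha\|^2$, and let $v^2$ be the norm of the covariance matrix of the entries. Let $X_{\rm free}$ have semicircular entries with the same mean and covariance. For $s\ge0$ and $R\ge(\bar R\sigma)^{1/2}+\sqrt2\bar R$, every eigenvalue of $X$ lies within
> $$C\big[(v\sigma)^{1/2}(\log d)^{3/4}+vs^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs\big]$$
> of the spectrum of $X_{\rm free}$, except with probability at most $2de^{-s}+\mathbb P(\max\|X_\alpha\|>R)$.

Write $\breve Z=\begin{pmatrix}0&Z\\Z^\dagger&0\end{pmatrix}$, padded with zeros if necessary to a size $d\le4N^2$. Here $\sigma=O(1)$ and $v,\bar R=O(N^{-1/2})$. Take $R=CN^{-1/4}$ and $s=\log^2N$. For any deterministic Hermitian $X_0$ we obtain
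$$\operatorname{sp}(X_0-\breve Z)\subset\operatorname{sp}(X_0-\breve Z_{\rm free})+[-N^{-1/13},N^{-1/13}].\tag{A1}$$
The failure probability is smaller than any power of $1/N$, uniformly in $X_0$. Since $\|Z_{\rm free}\|\le2\sigma$, we have $\|\Gamma\|,\|K\|\le3$ w.h.p.

**Lemma 1.** *We have $L=B_0+t\Gamma+(1-p)K+\mathcal E$, where $\|\mathcal E\|=O(N^{-1/2})$ w.h.p.*

*Proof.* The matrices $S$, $S'$ and $\Phi'(1)$ are $N\times N$ Wishart matrices with $N^3$ degrees of freedom. Each is therefore $1+O(1/N)$ in norm w.h.p. We have $\Phi(\rho)=\Phi'(T\rho T^\dagger)$, with $T=S'^{-1/2}S^{1/2}=1+O(1/N)$. Also
$$\|Q\Phi'\|\le\|\Gamma\|/N+\|\Phi'(1)-1\|=O(1/N).$$
Hence $Q\Phi Q=\Gamma/N+O(N^{-2})$. The claim follows because $P$ and $Q$ commute. ∎

For nonreal $z$, let $F(z)=P_0(z-B_0)^{-1}P_0$, acting on $\operatorname{ran}P_0$.

**Lemma 2.** *W.h.p., $\|B_0\|_2=O(1+t)$. Moreover:*

(a) *If $t\to\tau<\infty$, the eigenvalue distribution of $B_0$ tends to $\nu_\tau$, and the singular value distribution of $F(z)$ tends to the law of $|f(z,\xi)|$. If $t\to\infty$, the eigenvalue distribution of $B_0/t$ tends to $\nu_\infty$.*

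(b) *If $t/e_N\to a$, then $\|H\|\le(1+o(1))e_N$. Every nonempty open interval $I\subset(-1,1)\setminus[-2a,2a]$ contains w.h.p. at least $N^c$ eigenvalues of $H/e_N$, for some $c=c(I)>0$.*

*Proof.* By the Bartlett decomposition, $N^3S=TT^\dagger$ with $T$ lower triangular. Its entries are independent, standard complex Gaussian below the diagonal, and $T_{ii}^2$ is Gamma distributed with shape $N^3-i+1$. A Gamma law of shape $m$ is within $O(m^{-1/2})$ of $N(m,m)$ in total variation. We can therefore couple so that w.h.p. all $T_{ii}=N^{3/2}+\xi_i/2+O(N^{-1/2})$, with i.i.d. standard Gaussians $\xi_i$.

Since $\|T-N^{3/2}\|=O(\sqrt N)$, expanding $TT^\dagger$ shows that $N^{3/2}(1-S)$ is within $O(N^{-1/2})$ in norm of a GUE matrix with unit entry variance. Damping its off-diagonal entries gives a matrix with the law of $\sqrt{1-p^2}\,D+tW$. Here $D$ is diagonal with i.i.d. standard Gaussian entries, and $W$ is an independent GUE matrix with entry variance $1/N$. On a suitable probability space, therefore,
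$$\|H-D-tW\|=o(1+t).\tag{A2}$$

The eigenvalues of $B$ are the averages of ordered pairs of eigenvalues of $H$. Asymptotic freeness of $D$ and $W$, together with interlacing, gives the statements on $B_0$.

Next consider $F(z)$ with $y>0$. By (A2) we may assume $H=D+tW$. The matrix $F(z)\oplus0$ differs by rank at most one from $P(z-B)^{-1}P$, whose entries are
$$-i\int_0^\infty e^{izs}\,(e^{-isH/2})_{jk}\,(e^{-isH/2})_{kj}\,ds .$$
Given $D$, an off-diagonal entry of $e^{-isH/2}$ has mean zero, by invariance under diagonal phases. It is $ts$-Lipschitz in $W$, so Gaussian concentration bounds its fourth moment by $Cs^4N^{-2}$. The off-diagonal part of $P(z-B)^{-1}P$ thus has Hilbert–Schmidt norm $O(1)$ in probability and can be dropped.

The $j$th diagonal entry is the double integral defining $f$, with $k_\xi$ replaced by the spectral measure of $H$ at $|j\rangle$. For each $\zeta$ in the upper half-plane, the Schur complement formula and (1) give
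$$(\zeta-H)^{-1}_{jj}=\frac1{\omega(\zeta)-D_{jj}}+o(1).$$
So this entry equals $f(z,D_{jj})+o(1)$. The errors are bounded and identically distributed in $j$, and the law of large numbers completes (a).

Part (b) is a small-rank perturbation result in the spirit of Ref. [15]. Pass to a subsequence on which $\sqrt{2\log N}/e_N\to b$. Then $\theta_0=\max(a,b)$ satisfies $\theta_0+a^2/\theta_0=1$. By Gaussian tail bounds, the number of entries of $D/e_N$ above $\theta>0$ is w.h.p.
$$N^{1-\theta^2/b^2+o(1)}\ \text{ if }\theta<b,\qquad 0\ \text{ if }\theta>b.\tag{A3}$$
Obtain $D'$ from $D/e_N$ by setting the entries of modulus at most $\varepsilon$ to zero. Its range $E$ has dimension $o(N)$, and $\|H/e_N-aW-D'\|\le\varepsilon+o(1)$.

Fix $\theta>a$ and let $x=\theta+a^2/\theta>2a$. W.h.p. the matrix $M=(x-aW)^{-1}$ is positive and bounded, and $\operatorname{tr}M\to1/\theta$. By unitary invariance and concentration on the sphere, $\langle u,Mu\rangle$ concentrates around $\operatorname{tr}M$ at exponential speed $N$. A net of size $e^{o(N)}$ in $E$ then gives $P_EMP_E=\theta^{-1}P_E+o(1)$, where $P_E$ is the projection onto $E$.

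By Sylvester's law of inertia, the number of eigenvalues of $aW+D'$ above $x$ equals the number of eigenvalues of $M^{1/2}D'M^{1/2}$ above $1$. The latter matrix has the same nonzero eigenvalues as
$$(P_EMP_E)^{1/2}D'(P_EMP_E)^{1/2}=D'/\theta+o(1).$$
Letting $\varepsilon\to0$, we see that for $\theta>a$ formula (A3) also counts the eigenvalues of $H/e_N$ above $\theta+a^2/\theta$. The exponent is strictly decreasing in $\theta$, and the same argument applies to $-H$. This proves (b). ∎

## Appendix B: Estimates of resolvents and determinants

The first estimate uses a Fock space factorization, an idea related to Lehner's computation of free norms [16].

**Lemma 3.** *Fix $C_0,\delta>0$, and let $Z=a\Gamma+bK$ with $0\le a,b\le C_0$. Let $A$ be a deterministic operator on $\mathcal V$ whose inverse $R$ satisfies*
$$\|R\|\le C_0,\qquad a^2N^{-2}\|R\|_{\rm HS}^2\le1-\delta,\qquad b^2N^{-1}\|P_0RP_0\|_{\rm HS}^2\le1-\delta .$$
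*For $N\ge N_0(C_0,\delta)$, with probability at least $1-N^{-10}$, we have $\|(A-Z)^{-1}\|\le C(C_0,\delta)$. If $b=0$ and $E$ is a deterministic subspace of dimension at most $N$, then with the same probability*
$$\|P_E[(A-Z)^{-1}-R]P_E\|\le N^{-1/14}.$$

*Proof.* Write $s_{ij}=l_{ij}+l_{ij}^\dagger$, with creation operators satisfying $l_{ij}^\dagger l_{km}=\delta_{ik}\delta_{jm}$. Split $Z_{\rm free}=Z_++Z_-$ accordingly. Put $\tilde b^2=b^2+2abN^{-1/2}$. For an operator $X$ on $\mathcal V$, direct multiplication gives
$$Z_+^\dagger XZ_+=Z_-XZ_-^\dagger=\mathcal S(X):=\frac{a^2}{N^2}\operatorname{Tr}X+\frac{\tilde b^2}N\operatorname{Tr}(P_0X)\,P_0,$$
$$Z_-XZ_+=\frac{a^2}{N^2}X^T+\frac{\tilde b^2}NP_0X^TP_0 .$$
Consequently
$$A-Z_{\rm free}=(1-Z_-R)\,A\,(1-RZ_+)+O(1/N).\tag{B1}$$

The positive map $\mathcal T(X)=\mathcal S(R^\dagger XR)$ satisfies $\|(RZ_+)^k\|^2=\|\mathcal T^k(1)\|$. The hypotheses give
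$$\mathcal T(1)\le1-\delta+C_1P_0,\qquad \mathcal T(P_0)\le C_1/N+(1-\delta+o(1))P_0 .$$
For $X=1+4C_1\delta^{-1}P_0$ it follows that $\mathcal T(X)\le(1-\delta/2)X$. The Neumann series for $(1-RZ_+)^{-1}$ is thus uniformly bounded. The map $X\mapsto\mathcal S(RXR^\dagger)$ treats $1-Z_-R$ in the same way. By (B1), $A-Z_{\rm free}$ has a bounded inverse. Now (A1) with $X_0=\breve A$ gives the first claim.

If $b=0$, then $\|P_ERZ_+\|^2=\|\mathcal S(R^\dagger P_ER)\|=O(1/N)$, and likewise for $Z_-RP_E$. So (B1) yields
$$\|P_E[(A-Z_{\rm free})^{-1}-R]P_E\|=O(N^{-1/2}).\tag{B2}$$
To transfer this to $Z$, let $J$ be the inclusion of $E\oplus E$ in $\mathcal V\oplus\mathcal V$. For real $\lambda$ consider
$$M_\lambda=\begin{pmatrix}\breve A-\breve Z&J\\J^\dagger&J^\dagger\breve A^{-1}J+\lambda\end{pmatrix}.$$
Its Schur complement is $\lambda-\Xi$, where $\Xi=J^\dagger[(\breve A-\breve Z)^{-1}-\breve A^{-1}]J$. The matrix $\Xi$ is Hermitian, its norm is the quantity to be estimated, and $\|\Xi\|\le C$ by the first claim.

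For $N^{-1/14}\le|\lambda|\le C$, (B2) shows that the free model of $M_\lambda$ has an inverse of norm $O(N^{1/14})$. Apply (A1) on a $1/N$-net of such $\lambda$. It follows that $M_\lambda$ is invertible on this whole range, so $\Xi$ has no eigenvalue in it. ∎

Next we use regularization by Gaussian noise [17]. The noise can be added without noticeably changing the law of $L$, because the density of $\mathbf C$ depends only on its trace.

**Lemma 4.** *For large $N$, all $p\in[0,1]$ and all $z$ with $|y|\ge N^{-10}$,*
$$\mathbb P\big(\|(z-L)^{-1}\|>N^{74}\big)\le N^{-10}.$$

*Proof.* The density of $\mathbf C$ is proportional to $e^{-N^3\operatorname{Tr}\mathbf C}$ on the positive cone. Translation by $s\cdot1$ gives $\mathbb P(\mathbf C>s)=e^{-N^5s}$. If $\Theta$ is Hermitian and traceless, the densities of $\mathbf C$ and $\mathbf C+\Theta$ agree wherever both are positive. Their total variation distance is therefore at most $N^5\|\Theta\|$.

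Let $p>0$. Let $G$ be an independent matrix with i.i.d. standard real Gaussian entries in the basis $(\phi_i)$, extended by $G(1)=0$. As a map it preserves Hermiticity, and its adjoint also annihilates $1$. Its Choi matrix is thus Hermitian and traceless, with Hilbert–Schmidt norm $\|G\|_{\rm HS}$.

Divide the off-diagonal entries of this Choi matrix by $p$, multiply the result by $\varepsilon N^{-3/2}$, and call it $\Theta$. Replacing $\mathbf C$ by $\mathbf C+\Theta$ leaves the anticommutator term unchanged and replaces $L$ by $L+\varepsilon G$. The laws of $L$ and $L+\varepsilon G$ are therefore within $N^6\varepsilon/p$ in total variation.

If the least singular value $s_{\min}(z-L-\varepsilon G)$ is at most $s$, some column lies within $s\sqrt n$ of the span of the others. Condition on $L$ and on those other columns. A unit normal to their span has real or imaginary part of norm at least $2^{-1/2}$. The event for one column thus has probability at most $Cs\sqrt n/\varepsilon$. A union bound with $\varepsilon=\sqrt{ps}$ gives
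$$\mathbb P(s_{\min}(z-L)\le s)\le CN^6\sqrt{s/p}.$$
This proves the lemma for $p\ge N^{-40}$.

At $p=0$, the operator $L$ is the direct sum of a block on $\operatorname{ran}P_0$ and a Hermitian block. Repeat the argument on the first block with $P_0GP_0$. Its Choi matrix is diagonal, so no division by $p$ is needed. We get $\mathbb P(s_{\min}(z-L)\le N^{-34})\le CN^{-11}$.

Finally, moving from $0$ to $p\le N^{-40}$ changes $L$ by at most $4pN^{3/2}\operatorname{Tr}\mathbf C$ in norm. This is less than $N^{-37}$ outside an event of exponentially small probability. ∎

For a square matrix $A$ put
$$\Psi(A)=\tfrac12\sup_{w>0}\,[\operatorname{tr}\log(A^\dagger A+w)-w].$$

**Lemma 5.** *Let $W=\Gamma$ and $d=n$, or let $W=K|_{\operatorname{ran}P_0}$ and $d=N-1$. Let $A$ and $X$ be random $d\times d$ matrices, with $A$ independent of $W$. Suppose that for fixed $c,C>0$, w.h.p.,*
$$\|X-(A-W)\|_1\le N^{-c},\qquad \|X^{-1}\|\le N^C .$$
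*Then $d^{-1}\log|\det X|-\Psi(A)\to0$.*

*Proof.* Condition on $A$. Rescale $W$ by $1+O(1/N)$ so that its entries have variance $1/d$, decreasing $c$ if needed. The $N^2$ summands of $W$ satisfy $\mathbb E\|W_\alpha\|_4^4=O(N^{-4})$. For $\Gamma$ this follows from $\|W_\alpha\|=O(\|G_\alpha\|^2/N)$. For $K$, the summand is a compression of $N^{-3/2}M$, where $M_{ij}=N|(G_\alpha)_{ij}|^2-1$ are i.i.d. and centered, so that $\mathbb E\operatorname{Tr}(MM^T)^2=O(N^3)$.

For $\eta>0$ let
$$\mathcal G=(\breve A-\breve W-i\eta)^{-1},\qquad m=\eta\operatorname{tr}(|A-W|^2+\eta^2)^{-1}.$$
Both diagonal blocks of $\mathcal G$ have normalized trace $im$. Define $\mathcal G_\alpha$ and $m_\alpha$ by omitting $W_\alpha$, so that $\mathcal G=\mathcal G_\alpha+\mathcal G_\alpha\breve W_\alpha\mathcal G$. Then
$$i(m-m_\alpha)=\operatorname{tr}(\breve W_\alpha\mathcal G_\alpha^2)+O(\eta^{-3}\|W_\alpha\|_2^2).$$
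The first term has second moment $O(\eta^{-4}d^{-2}N^{-2})$, since the entries of $W_\alpha$ are uncorrelated. The Efron–Stein inequality gives $\operatorname{Var}m\le C(\eta^{-4}+\eta^{-6})N^{-2}$.

Expanding twice and using Hölder's inequality, we find, with the error measured in $\|\cdot\|_1$,
$$\mathbb E\,\breve W\mathcal G=\sum_\alpha\mathbb E\,\breve W_\alpha\mathcal G_\alpha\breve W_\alpha\mathcal G_\alpha+O(\eta^{-3}/N).$$
The average of $\breve W_\alpha\mathcal G_\alpha\breve W_\alpha$ over $W_\alpha$ is $N^{-2}[im_\alpha+O(1/(d\eta))]$. The error comes from the transposed off-diagonal blocks of $\mathcal G_\alpha$. Also $\mathbb E\|\mathcal G-\mathcal G_\alpha\|_1=O(\eta^{-2}/N)$. With $u=\eta+\mathbb Em$, these bounds give
$$(\breve A-iu)\,\mathbb E\mathcal G=1+O\big((\eta^{-2}+\eta^{-4})/N\big).$$
Multiplying by $(\breve A-iu)^{-1}$ and taking the trace, we get
$$u\big[1-\operatorname{tr}(A^\dagger A+u^2)^{-1}\big]=\eta+\epsilon,\qquad|\epsilon|\le C(\eta^{-3}+\eta^{-5})/N.\tag{B3}$$

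The bracket increases with $u$. So for $\epsilon=0$, Eq. (B3) has a unique positive solution $u_0(\eta)$. Moreover $u_0$ increases, $u_0/\eta$ decreases, and $0\le u_0-\eta\le\min(1,1/u_0)$. For $\eta\ge N^{-1/10}$ we have $|\epsilon|\le\eta/2$, so $u=u_0(\eta+\epsilon)$ and $|u-u_0(\eta)|\le|\epsilon|(1+1/\eta)$. Therefore
$$\mathbb E|m-(u_0-\eta)|\le C(\eta^{-2}+\eta^{-6})/N.\tag{B4}$$

The functions
$$\tfrac12\operatorname{tr}\log(|A-W|^2+\eta^2)\qquad\text{and}\qquad\tfrac12\big[\operatorname{tr}\log(A^\dagger A+u_0^2)-(u_0-\eta)^2\big]$$
have $\eta$-derivatives $m$ and $u_0-\eta$. Both equal $\log\eta+o(1)$ at infinity. As $\eta\to0$, $u_0^2$ tends to the maximizer in $\Psi(A)$, so the second function is within $\eta$ of $\Psi(A)$.

Take $\eta=N^{-\min(1/10,\,c/3)}$. Integrating (B4) from $\eta$ to $\infty$ shows that the first function is $\Psi(A)+o(1)$. By Mirsky's inequality, the singular values $s_j$ of $X$ differ from those of $A-W$ by at most $N^{-c}$ on average. Hence, w.h.p.,
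$$\frac1{2d}\sum_j\log(s_j^2+\eta^2)=\Psi(A)+o(1),\qquad\frac1d\sum_j\frac{\eta}{s_j^2+\eta^2}\le2 .$$
Since $s_j\ge N^{-C}$, we have $\log(1+\eta^2/s_j^2)\le C'(\log N)\,\eta^2/(s_j^2+\eta^2)$. Removing $\eta$ from the first sum thus costs $O(\eta\log N)=o(1)$. ∎

## Appendix C: Derivation of the limiting densities

We follow Girko's method of logarithmic potentials, in the following form. Suppose that random functions $u_N$ on a disc are w.h.p. subharmonic and bounded above by a constant. Suppose also that $u_N(z)$ tends to a finite deterministic limit $u(z)$ for almost every $z$. Then $\Delta u_N\to\Delta u$ vaguely.

Indeed, by Fubini's theorem every subsequence has a further subsequence along which, almost surely, the assumptions eventually hold and $u_N\to u$ almost everywhere. A uniformly upper bounded sequence of subharmonic functions either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [19]. So $u_N\to u$ in $L^1_{\rm loc}$, and the Laplacians converge.

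**Proof of Theorem 1.** Let $t\to\tau\in(0,\infty)$ and fix a nonreal $z$. Apply Lemma 5 with $W=\Gamma$, $X=(z-L)/t$ and $A=(z-B_0)/t$. Its hypotheses follow from Lemmas 1 and 4, because $K$ has rank less than $N$ and so $\|K\|_1=O(1/N)$ on $\mathcal V$.

The supremum defining $\Psi$ can be restricted to $w\le1$. Lemma 2, whose second moment bound controls the logarithm at infinity, then gives $\Psi(A)\to V(z)-\log\tau$. Hence $n^{-1}\log|\det(z-L)|\to V(z)$. These functions are bounded above by $\log(|z|+\|L\|_2)$, so their Laplacians converge. The bound $n^{-1}\sum|\lambda_j|^2\le\|L\|_2^2$ gives tightness, and part 1 follows.

Part 2 is proved in the same way with $X=z-L/t$ and $A=z-B_0/t$.

If $t\to0$, then $\|L-B_0\|_2\to0$. Since $B_0$ is Hermitian, Kahan's inequality [20] matches the two spectra with mean square distance at most $2\|L-B_0\|_2^2$. Part 3 follows from Lemma 2. ∎

**Proof of Theorem 2.** We apply Lemma 3 conditionally on $H$, with $A=z-B_0$ and $a=t$. For $z\notin\Omega_\tau$, Lemma 2 gives
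$$\frac{t^2}{N^2}\|R\|_{\rm HS}^2\to\tau^2\!\int\frac{\nu_\tau(du)}{|z-u|^2}<1,\qquad\frac1N\|P_0RP_0\|_{\rm HS}^2\to\mathbb E|f(z,\xi)|^2 .$$
If also $z\notin\mathcal H_\tau$, take $b=1-p$. Lemmas 1 and 3 bound $(z-L)^{-1}$ w.h.p., so a fixed disc around $z$ contains no eigenvalue. A finite covering proves part 2.

For part 1 we use the determinant identity customary for non-Hermitian outliers [18], here with a perturbation of growing rank. Put $K'=(1-p)K$ and $L_1=L-K'$. The same argument with $b=0$ bounds $(z-L_1)^{-1}$ w.h.p. on each compact subset of $\mathbb C\setminus\Omega_\tau$. There the eigenvalues of $L$, with multiplicity, are the zeros of
$$\mathcal D(z)=\det\big(1-\tilde F(z)K'\big),\qquad\tilde F(z)=P_0(z-L_1)^{-1}P_0 .$$
The determinant is taken on $\operatorname{ran}P_0$, so $N^{-1}\log|\mathcal D|$ is subharmonic and bounded above.

Fix $z$. Lemmas 1 and 3 give $\|\tilde F-F\|=O(N^{-1/14})$. The imaginary part of $F$ is definite, which yields $\|F^{-1}\|\le\|z-B_0\|^2/|y|$. This is $O(\log N)$ by Lemma 2(b). Thus
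$$X:=F^{-1}(1-\tilde FK')=F^{-1}-K+O(N^{-1/15}).$$
The resolvent identity gives $(1-\tilde FK')^{-1}=1+P_0(z-L)^{-1}P_0K'$. Hence $\|X^{-1}\|\le N^{75}$ w.h.p., by Lemma 4.

Since $F$ is independent of $K$, Lemmas 5 and 2 now give
$$\frac{\log|\mathcal D(z)|}{N-1}=\frac12\max_{0\le w\le1}\big[\operatorname{tr}\log(1+wF^\dagger F)-w\big]+o(1)\to U_\tau(z).$$
Taking Laplacians proves the convergence.

It remains to find the support. We have $U_\tau=0$ where $\mathbb E|f|^2<1$. In each half-plane $f$ is a nonconstant holomorphic function with values in $L^2(\gamma)$, so $\mathbb E|\partial_zf|^2>0$ outside a discrete set. Thus (3) is positive on a dense subset of $\{\mathbb E|f|^2>1\}$. Moreover $\mathbb E|f|^2$ is subharmonic and nowhere locally constant. By the maximum principle, every point where it equals $1$ is a limit of points where it exceeds $1$. ∎

## Appendix D: Tails of the halo

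**Proof of Theorem 3.** By symmetry we may take $x\ge0$ and $y>0$. Suppose first that $\tau>0$. In this Appendix $\|\cdot\|$ is the norm of $L^2(\gamma)$, and $r(z)=1/(\omega(z)-\xi)$. Equation (1) gives
$$\tau^2\|r(z)\|^2=1-\frac y{\operatorname{Im}\omega(z)}\le1,\qquad|\omega(z)-z|\le\tau.\tag{D1}$$
The formula $g(\zeta)=-i\int_0^\infty e^{i\zeta s-s^2/2}ds$ shows that $g'$ and $g''$ are bounded on the closed upper half-plane. Integration by parts shows that $g-1/\zeta$, $g'$ and $g''$ are $O(|\zeta|^{-2})$ there.

*Comparison of $f$ with $r$.* By residues,
$$\frac1{z-(u+u')/2}=\frac i\pi\int_{\mathbb R}\frac{ds}{(z+s-u)(z-s-u')}.$$
Hence $f=\frac i\pi\int r_+r_-\,ds$, where $r_\pm=r(z\pm s)$. Put $\omega_\pm=\omega(z\pm s)$ and
$$\kappa(s)=\tau^2\,\mathbb E\,r_+r_-=-\tau^2\int_0^1g'\big(\theta\omega_++(1-\theta)\omega_-\big)\,d\theta.\tag{D2}$$
This function is even, and (1) gives $2s=(\omega_+-\omega_-)(1-\kappa)$. Together with (D1), this implies
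$$|\kappa|\le1,\qquad|\kappa(s)|\le2\tau/|s|\quad\text{for }|s|\ge2\tau.\tag{D3}$$
It also implies $r_+r_-=(1-\kappa)(r_--r_+)/(2s)$, so that
$$f=-\frac i\pi\,\mathrm{p.v.}\!\int(1-\kappa(s))\,r(z+s)\,\frac{ds}s .$$

Let $j(s)=i/(s+i)$. Closing the contour in the upper half-plane shows that the principal value integrals of $r(z+s)/s$ and $j(s)r(z+s)/s$ both equal $i\pi r(z)$. Therefore
$$f=(1-\kappa(0))\,r(z)+\frac i\pi\int\frac{\kappa(s)-\kappa(0)j(s)}s\,r(z+s)\,ds .$$
By (D1),
$$\tau\|f-r(z)\|\le|\kappa(0)|+\frac1\pi\int\frac{|\kappa(s)-\kappa(0)j(s)|}{|s|}\,ds.\tag{D4}$$

*Large $x$ at fixed $\tau$.* All estimates in this step are uniform in $y>0$. For $|s|\le x/2$ we have
$$\omega'(z\pm s)=\big(1+\tau^2g'(\omega_\pm)\big)^{-1}=1+O(x^{-2}).$$
By (D2), $\kappa$ and $\kappa'$ are $O(x^{-2})$ in this range. Using (D3) for $|s|>x/2$, we see that (D4) is $O(1/x)$.

Integrating $\omega'$ vertically gives $\operatorname{Im}\omega(z)=\pi\tau^2\varrho_\tau(x)+y(1+O(x^{-2}))$. Hence (D1) yields
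$$\mathbb E|f(z,\xi)|^2=\frac{\pi\varrho_\tau(x)}{y+\pi\tau^2\varrho_\tau(x)}+O(1/x).\tag{D5}$$
This also holds for $\tau=0$, with $\varrho_0=\gamma$. In that case $\mathbb E|f|^2=-\operatorname{Im}g(z)/y=\pi\gamma(x)/y+O(x^{-2})$.

For $\tau>0$ write $\omega(x)=u+iv$. Equation (1) gives
$$u=x-\tau^2/x+O(x^{-2}),\qquad v=\pi\tau^2\gamma(u)+O(vx^{-2}).$$
So $\varrho_\tau(x)\sim e^{\tau^2}\gamma(x)$. Being positive and continuous, $\varrho_\tau$ is comparable to $\gamma$ on all of $\mathbb R$. The density of $\nu_\tau$ is then comparable to $e^{-x^2}$.

The number $b=b_\tau(x)\in(0,\tau]$ satisfies $\int\nu_\tau(du)/((x-u)^2+b^2)=\tau^{-2}$. The region $|u-x|>1$ contributes $o(1)$, and the rest contributes $e^{-x^2+O(x)}/b$. Thus $b_\tau(x)=e^{-x^2+O(x)}$, which is $o(\varrho_\tau(x))$.

For $\tau<1$, Eq. (D5) now gives $h_\tau(x)\sim\pi(1-\tau^2)\varrho_\tau(x)$. This exceeds $b_\tau(x)$ for large $x$, which proves part 1.

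For $\tau>1$, the right side of (D5) is at most $\tau^{-2}+O(1/x)$, which is less than $1$ for large $x$. Also $|f|\le1/y$, so the halo lies in the strip $|y|\le1$. This proves part 2.

*Large $\tau$.* Let $\tau\ge2$. The constants in this step are absolute. With $v=\operatorname{Im}\omega(z)$, Eqs. (1) and (D1) give
$$\operatorname{Re}\frac1{\omega'(z)}=1-\tau^2\|r\|^2+2\tau^2\,\mathbb E(\operatorname{Im}r)^2\ge\frac yv+\frac{2(v-y)^2}{\tau^2}.$$
Treating $v\le2y$ and $v>2y$ separately, we obtain $|\omega'(z)|\le C(1+(\tau/y)^{2/3})$.

For $|s|\le1$, integrate this along the path $z\to z+i|s|\to z+s+i|s|\to z+s$. The result is $|\omega(z+s)-\omega(z)|\le C\tau^{2/3}|s|^{1/3}$. By (D2), $|\kappa(s)-\kappa(0)|\le C\tau^{8/3}|s|^{1/3}$.

Use this bound in (D4) for $|s|\le\tau^{-8}$, and use (D3) elsewhere. We get $\|f\|\le C\tau^{-1}\log\tau$ for all nonreal $z$, which proves part 3. ∎

## Appendix E: The outer spectral border

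**Proof of Theorem 4.** For $u,u'\in[-2,2]$ we have $(2-\frac{u+u'}2)^2\ge(2-u)(2-u')$. The semicircle Green's function equals $1$ at $2$, so $\int(2-u)^{-2}\nu_\infty(du)\le1$. It follows that $\Lambda\subset\{|x|\le2\}\cup\mathbb R$, since $b(x)=0$ for $|x|\ge2$.

For the compactly supported measure $\nu_\infty$, the set $\Omega$ of Section III is understood with $x$ restricted to $\operatorname{supp}\nu_\infty=[-2,2]$; the potential $V$ is harmonic near real points outside this interval. Thus the lemon is the compact set
$$\Lambda=\operatorname{supp}\beta_\infty=\{z:\ |x|\le2,\ |y|\le b(x)\},$$
and $\int|z-u|^{-2}\nu_\infty(du)<1$ for every $z\notin\Lambda$. Since $e_N\ge2t$, the gap formula follows from the Hausdorff statement.

Pass to a subsequence on which $t/e_N\to a\in[0,\frac12]$, and put $M=L/e_N$. We must show that the spectrum of $M$ tends to $\Sigma=a\Lambda\cup[-1,1]$. By Lemmas 1 and 2, w.h.p. $\|M\|=O(1)$ and
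$$M=M_1+(1-p)K/e_N+O(N^{-1/2}),\qquad M_1=(B_0+t\Gamma)/e_N .$$
The middle term tends to zero in norm.

For $z\notin\Sigma$, Lemma 2 verifies the hypotheses of Lemma 3 for $A=z-B_0/e_N$ and $Z=(t/e_N)\Gamma$. So the resolvents of $M_1$ and $M$ are w.h.p. bounded on each compact set disjoint from $\Sigma$. All eigenvalues of $M$ therefore lie within $o(1)$ of $\Sigma$.

Conversely, if $a>0$, then $t\to\infty$, and Theorem 1 places eigenvalues near every point of $a\Lambda$. It remains to treat real $x_0$ with $2a<|x_0|<1$. For $a=0$ these points are dense in $\Sigma$. Fix $\varepsilon>0$ so small that the closed disc $\mathbb D$ of radius $2\varepsilon$ around $x_0$ lies in $\{2a<|x|<1\}$. We show that $\mathbb D$ contains an eigenvalue w.h.p.

By Lemma 2(b), at least $N^c$ eigenvalues of $H/e_N$ lie within $\varepsilon$ of $x_0$. Fix one of the corresponding vectors $u$ in an orthonormal eigenbasis. The quantities
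$$\|P(uu'^\dagger)\|_{\rm HS}^2=\sum_i|u_i|^2|u'_i|^2$$
sum to $1$ as $u'$ runs over the basis. So we can choose $u'\ne u$, also with eigenvalue within $\varepsilon$ of $x_0$, such that $v=uu'^\dagger$ satisfies $\|Pv\|_{\rm HS}^2\le2N^{-c}$.

The unit vector $v$ is traceless and depends only on $H$. It is an eigenvector of $B_0/e_N$, with an eigenvalue $x_1$ satisfying $|x_1-x_0|<\varepsilon$. Define
$$\psi(z)=(z-x_1)\langle v,(z-M)^{-1}v\rangle-1 .$$

Fix $\delta>0$. Apply Lemma 3 with $E=\operatorname{ran}P_0+\mathbb Cv$ on a $1/N$-net of $\mathbb D\cap\{|y|\ge\delta\}$. W.h.p., uniformly on this set,
$$P_E(z-M_1)^{-1}v=\frac v{z-x_1}+O(N^{-1/14}).$$
Since $K=KP_0$, the vector $K(z-M_1)^{-1}v$ has norm $O(N^{-c/2}+N^{-1/14})$. The resolvent identity then gives, for large $N$,
$$|\psi(z)|\le N^{-c_1}\quad\text{on }\mathbb D\cap\{|y|\ge\delta\}.\tag{E1}$$
The exponent $c_1=\min(c/3,1/15)$ does not depend on $\delta$.

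By Lemma 4, Fubini's theorem and Markov's inequality, w.h.p. $|\psi|\le N^{76}$ on $\mathbb D$ outside a set of area $N^{-9}$. Moreover
$$\|(z-M)^{-1}\|\le\frac{\|z-M\|^{n-1}}{|\det(z-M)|},$$
so $\log^+|\psi|$ has norm $O(N^2)$ in $L^2(\mathbb D)$. By the Cauchy–Schwarz inequality, its integral over the exceptional set is $o(1)$.

Suppose that $\mathbb D$ contains no eigenvalue of $M$. Then $\psi$ is holomorphic on $\mathbb D$ and $\psi(x_1)=-1$. The submean inequality and (E1) give
$$0\le\int_{|z-x_1|<\varepsilon}\log|\psi|\,d^2z\le\big[-c_1(\pi\varepsilon^2-4\varepsilon\delta)+304\,\varepsilon\delta\big]\log N+o(1).$$
For small fixed $\delta$ and large $N$ the right side is negative. This contradiction completes the proof. ∎
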